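# Heavy-Tailed Weight Noise Makes Over-parameterized Two-Layer Networks Minimax Optimal, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether algorithmic noise alone can make an over-parameterized neural network a statistically optimal estimator. We fit $n$ noisy samples of a function of $d$ variables with a two-layer leaky ReLU network. All weights are trained on the unregularized square loss by perturbed gradient descent (P-GD), which evaluates each gradient at randomly perturbed weights. For a heavy-tailed perturbation and width $n^{O(d)}$, we prove that P-GD reaches test error $O(n^{-(d+3)/(2d+3)})$ in $n^{O(d)}$ steps and keeps it for exponentially many steps. This holds for every target of bounded variation norm and every initialization of polynomial size. The rate is minimax optimal, with no logarithmic factor. Without the perturbation, the same iteration from a large random initialization has test error bounded away from zero. The proof shows that, for arbitrary labels, the noise both creates a penalty and drives the iterates to the global minimum of the penalized nonconvex loss.

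## 1 Introduction

Modern neural networks have enough parameters to memorize random labels (Zhang et al., 2017), yet they predict well after training by simple gradient methods. Experiments give part of the credit to the randomness of the optimizer (Keskar et al., 2017). A full explanation must say both why the algorithm does not get stuck and why it does not fit the noise in the labels.

One line of theory studies networks that stay close to their linearization (Jacot et al., 2018; Du et al., 2019). There gradient descent (GD) converges, but to a kernel interpolant, and such interpolants are typically inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023). Regularizing the kernel does not remove the difficulty. On the variation space, the natural function class for two-layer networks, no linear estimator beats the rate $n^{-3/(d+3)}$ (Parhi and Nowak, 2023).

A second line adds an explicit penalty. Global minimizers of the penalized loss attain the minimax rate $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi and Nowak, 2023; Yang and Zhou, 2024). Reaching them is another matter. General guarantees for gradient methods are asymptotic (Chizat and Bach, 2018), or use infinite width and re-initialization (Wei et al., 2019), or have time bounds exponential in the inverse temperature (Nitanda et al., 2022; Chizat, 2022).

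Liu, Li, Zhou and Zhao (2022) asked what noise achieves by itself. For an over-parameterized rank one matrix model, they proved that P-GD attains the optimal error over a long time window, while GD overfits. They proposed this model as a tractable substitute for neural networks.

We prove the corresponding statement for two-layer networks themselves. We keep the P-GD update and change only the law of the perturbation. Each weight vector is usually perturbed very little, and occasionally by a large amount. With no penalty, early stopping, averaging or frozen layer, every iterate after a polynomial burn-in satisfies
$$
\|f_{\theta^t}-f^*\|_{L^2}^2=O\big(n^{-\frac{d+3}{2d+3}}\big)
$$
with high probability, up to an exponentially large time.

The noise acts in two ways. A large perturbation of either the input or the output weights of a neuron acts, on average, as a penalty. Much more rarely, both are perturbed in the same step, and the gradient throws the neuron in a random direction. If the network is not globally optimal, one of these neurons grows. The initialization may therefore be any point of a large ball, including a poor local minimum or an overfitted network.

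Two earlier ideas are closely related. Orvieto et al. (2023) derived explicit penalties from weight noise. They observed that products of perturbations in different layers have large variance in wide networks, and avoided these products by perturbing one layer at a time. Wei et al. (2019) showed that an infinitely wide homogeneous network with weight decay converges globally if neurons are continually re-initialized. Our growth argument follows their idea. What is new is that the products across layers, once made rare, supply the re-initialization. A single noise source then does both jobs, at finite width and in discrete time.

Section 2 describes the model and the algorithm. Section 3 states the results and assembles their proofs. Section 4 discusses limitations and related literature. The appendices prove the remaining statements.

**Notations:** $|\cdot|$ is the Euclidean norm. We identify a function with its values on the sample, and write $\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. The $L^2$ norm is taken under the input distribution. Superscripts index time, subscripts index neurons, and $\nabla_j$ is the gradient in the weights of neuron $j$.

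## 2 Model and Algorithm

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The $x_i$ are uniform on $\Omega=[-1,1]^d$, the $\xi_i$ are $N(0,\sigma^2)$, and all are independent. Put $D=d+1$, $z(x)=(x,1)/\sqrt D$ and $z_i=z(x_i)$. For a fixed $\beta\in(0,1)$, let
$$
\phi(t)=\max\{t,\beta t\},\qquad \phi_w(x)=\phi(w^\top z(x)).
$$

Let $\mathcal V_1$ be the closed convex hull of $\{\pm\phi_w:|w|=1\}$ in $C(\Omega)$. Its gauge $\|\cdot\|_{\mathcal V}$ is the variation norm, which is equivalent to the usual one for ReLU. We assume $\|f^*\|_{\mathcal V}\le M$. This class contains a Sobolev ball of order $(d+3)/2$ (Mao et al., 2024, Theorem 1). By the classical lower bound for Sobolev balls, every estimator has worst-case squared $L^2$ error at least a constant times
$$
\epsilon_n=n^{-(d+3)/(2d+3)}.
$$

A neuron is a pair $u=(a,w)\in\mathbb R\times\mathbb R^D$, with output $h(u)=a\phi_w$. For $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_j=(a_j,w_j)$, the network and its loss are
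$$
f_\theta=\sum_{j=1}^m a_j\phi_{w_j},\qquad \mathcal F(\theta)=\tfrac12\|y-f_\theta\|_n^2 .
$$
P-GD is the iteration
$$
\theta^{t+1}=\theta^t-\eta\nabla\mathcal F(\theta^t+W^t). \tag{1}
$$

We call the $2m$ objects $a_j$ and $w_j$ *blocks*. The blocks of $W^t$ are independent of each other and of the past. Each is uniform on a centered ball (an interval for $a_j$) of random radius
$$
\nu\ \text{ with probability } p=\lambda/\nu^2,\qquad \gamma:=1/\nu\ \text{ otherwise}.
$$
In the first case the block is *hit*. For large $\nu$, each block has variance of order $\lambda$, carried by rare large values. The gradient in (1) exists almost surely.

The following objective appears only in the analysis. Let $q(w)=\|\phi_w\|_n^2$ and $\bar q=\mathbb E\,q(U)$, with $U$ uniform on the unit ball of $\mathbb R^D$. Define
$$
N(a,w)=\tfrac12\bar q\,a^2+\tfrac16 q(w),\qquad \mathcal G(\theta)=\mathcal F(\theta)+\lambda\sum_j N(\theta_j).
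$$
Let $\mathcal G^*$ be the infimum of $\mathcal G$ over networks of all widths. Optimizing the scale of each neuron shows that it is the value of a convex program over signed measures on the unit sphere:
$$
\mathcal G^*=\inf_\mu\ \tfrac12\Big\|y-\int\phi_w\,d\mu\Big\|_n^2+\lambda\sqrt{\bar q/3}\int\|\phi_w\|_n\,d|\mu| .
$$

## 3 Convergence Analysis

The analysis is organized around the benefit of adding a small neuron.

**Definition 1 (Gain).** For $r\in\mathbb R^n$, the gain of a neuron is $\Psi_r(u)=\langle r,h(u)\rangle_n-\lambda N(u)$. The largest gain at $\theta$ is $\Delta(\theta)=\max_{|u|=1}\Psi_{y-f_\theta}(u)$.

The gain is positively homogeneous of degree two. Adding the neuron $\epsilon u$ lowers $\mathcal G$ by $\epsilon^2\Psi_{y-f_\theta}(u)-O(\epsilon^4)$.

Our first theorem needs no statistical model. It applies to any labels, any vectors $z_i\in\mathbb R^D$ with $|z_i|\le1$, and any $\beta\in[0,1)$. Below, $C_0$ is a large absolute constant and $Q\ge\max\{C_0,D,\log m\}$ is an integer.

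**Assumption 1 (Data and Initialization).** We have $\|y\|_n\le Q$, $|\theta^0|\le Q$, $1/Q\le\lambda\le1$, and $q(w)\ge|w|^2/Q$ for all $w$.

**Assumption 2 (Noise and Step Size).** With $K=Q^{C_0D}$ and $s=\eta\nu^3$,
$$
K\max\{m^{-1/2},\ m^2/\nu^2\}\le s\le m/(K\nu).
$$

**Remark.** A neuron moves a distance of order $s$ when both of its blocks are hit. The lower bound makes this move larger than a typical neuron, and larger than its later disturbances. The upper bound makes such moves frequent enough. If $m\ge K^8$, then $\nu=m^{5/4}$ and $\eta=m^{-33/8}$ satisfy Assumption 2.

**Theorem 1 (Global Convergence of P-GD).** *Under Assumptions 1 and 2, with probability at least $1-e^{-Q}$,*
$$
\mathcal G(\theta^t)\le\mathcal G^*+1/Q\qquad\text{for all }\ Q^{C_0}/\eta\le t\le e^Q .
$$

**Theorem 2 (Minimax Rate of P-GD).** *In the model of Section 2, there are constants $c_1,c_2,n_0$, depending only on $d,\beta,\sigma,M$, with the following property. Let $n\ge n_0$, and let the width satisfy $Q:=\lfloor m^{1/(8C_0D)}\rfloor\ge n$. Choose*
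$$
\lambda=c_1\epsilon_n,\qquad \nu=m^{5/4},\qquad \eta=m^{-33/8}.
$$
*Take any initialization with $|\theta^0|\le Q$, possibly depending on the data. Then with probability at least $1-1/n$,*
$$
\|f_{\theta^t}-f^*\|_{L^2}^2\le c_2\,n^{-\frac{d+3}{2d+3}}\qquad\text{for all }\ m^5\le t\le e^Q .
$$

The conclusion fails when the noise is removed. The next result combines known arguments for lazy training (Chizat et al., 2019) and kernel interpolation (Rakhlin and Zhai, 2019). We prove it for our exact setting in Appendix C.

**Proposition 1 (GD Overfits).** *In the setting of Theorem 2, let $Q\ge n^{18}$. Initialize $a_j=0$ and $w_j=Q\omega_j/(2\sqrt m)$, with $\omega_j$ independent and uniform on the unit sphere. Run (1) with $W^t=0$. For large $n$, with probability at least $0.9$, the iterates converge to an interpolating network $\theta^\infty$ with $|\theta^\infty|\le Q$ and*
$$
\|f_{\theta^\infty}-f^*\|_{L^2}^2\ge c(d,\beta)\,\sigma^2 .
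$$

Theorem 2 applies to this initialization. It also applies to $\theta^\infty$, so switching the noise on undoes the overfitting.

**Proof of Theorem 1.** We write $A\lesssim A'$ or $A=\tilde O(A')$ when $|A|\le Q^CA'$ for an absolute exponent $C$. This notation never hides a power of $m$. Let $\iota=Q^{-C_1}$. The hidden exponents will not depend on $C_1$ or $C_0$. We choose $C_1$ large compared with them, and then $C_0$ large compared with $C_1$. In particular, $1/K\le\iota^{10}$.

Assumption 2 gives
$$
m/\nu\le K^{-2},\qquad s\le K^{-3},\qquad \sqrt m\,\gamma\le sK^{-3}. \tag{2}
$$
Assumption 1 gives $\mathcal G(\theta^0)\le Q^4$ and $N(u)\ge|u|^2/(6Q)$. Hence, at any width,
$$
\mathcal G(\theta)\le Q^4+2\quad\Longrightarrow\quad|\theta|<B:=3Q^3 . \tag{3}
$$

The small perturbations only smooth the kinks. Let $V$ be a perturbation with no hit, and put
$$
\bar{\mathcal G}(\theta)=\mathbb E\mathcal F(\theta+V)+\lambda\sum_jN(\theta_j),\qquad
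\bar\Psi_r(u)=\mathbb E\langle r,h(u+V_1)\rangle_n-\lambda N(u).
$$

**Lemma 1 (Smoothing).** *For $|\theta|,|u|\le2B$ and $\|r\|_n\lesssim1$:*

*(a) $|\bar{\mathcal G}-\mathcal G|\lesssim K^{-2}$ and $|\nabla\bar{\mathcal G}|\lesssim1$. Both $\nabla\bar{\mathcal G}$ and $\nabla\bar\Psi_r$ are $\tilde O(\nu)$-Lipschitz.*

*(b) $|\nabla\bar\Psi_r(u)|\lesssim|u|+\gamma$. Both $\bar\Psi_r(u)$ and $\frac12\langle u,\nabla\bar\Psi_r(u)\rangle$ equal $\Psi_r(u)+\tilde O(\gamma(|u|+\gamma))$.*

*(c) $|\nabla_j\bar{\mathcal G}(\theta)+\nabla\bar\Psi_r(\theta_j)|\lesssim(\|y-f_\theta-r\|_n+K^{-2})(|\theta_j|+\gamma)$.*

A step is *regular* if at most one block is hit, and *irregular* otherwise. It is a *seeding* step if both blocks of some neuron are hit. Regular steps create the penalty.

**Lemma 2 (Single Hits Regularize).** *Let $|\theta|\le B$ and $g=\nabla\mathcal F(\theta+W)$. Condition on the step being regular, and write $\bar g(\theta)$ for the conditional mean of $g$. Then*
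$$
|g_j|\lesssim\nu^2(|\theta_j|+\gamma),\qquad 
\mathbb E|g_j|^2\lesssim\nu^2(|\theta_j|+\gamma)^2,\qquad
|\bar g_j-\nabla_j\bar{\mathcal G}|\lesssim K^{-2}|\theta_j|+\gamma .
$$
*In particular, $|\bar g-\nabla\bar{\mathcal G}|\lesssim K^{-2}$.*

Divide time into *epochs* of $S=\lceil Q^9/\eta\rceil$ steps. Lemmas 3–6 concern one epoch, with time renumbered to start at $0$ and probabilities conditional on the past. Let $\tau$ be the first time at which $|\theta^t|>B$, or $S$ if that is earlier. *Overwhelming probability* means $1-O(e^{-Q^3})$.

**Lemma 3 (Multiple Hits Are Rare).** *With overwhelming probability, there are $\tilde O(1/(\eta K))$ irregular steps before $\tau$, and their lengths sum to $\tilde O(K^{-2})$. Moreover, for every $j$, these steps move $\theta_j$ a total distance $\tilde O(s/K)$, not counting the seeding steps in which neuron $j$ is hit.*

The next lemma is a version of the "improve or localize" principle of Jin et al. (2018). Put $J=\eta\sum_{t<S}|\nabla\bar{\mathcal G}(\theta^t)|^2$.

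**Lemma 4 (Descent and Localization).** *Suppose $\mathcal G(\theta^0)\le Q^4+1$. With overwhelming probability, for all $t\le S$,*
$$
|\theta^t|\le B,\qquad \mathcal G(\theta^t)\le\mathcal G(\theta^0)+\tilde O(1/K),\qquad|\theta^t-\theta^0|^2\lesssim\sqrt J+1/K,
$$
*and $\mathcal G(\theta^S)\le\mathcal G(\theta^0)-J+\tilde O(1/K)$.*

It remains to show that $J$ is unlikely to be small away from the optimum. Let $\delta=1/(4QB^2)$.

**Lemma 5 (A Useful Neuron Exists).** *On the event of Lemma 4, if $J\le\iota^4$ and $\mathcal G(\theta^0)\ge\mathcal G^*+1/(2Q)$, then $\Delta(\theta^0)\ge\delta$.*

**Lemma 6 (Double Hits Explore).** *If $\mathcal G(\theta^0)\le Q^4+1$ and $\Delta(\theta^0)\ge\delta$, then $\mathbb P(J\le\iota^4)\le1/4$.*

Consider an epoch that starts with $\mathcal G\le Q^4+1$. By Lemma 4, with overwhelming probability $\mathcal G$ never exceeds its starting value by more than $\iota^4/(4Q^2)$. Suppose also that the starting value is at least $\mathcal G^*+1/(2Q)$. We apply Lemma 5 if $\Delta(\theta^0)<\delta$, and Lemma 6 otherwise. In both cases, the epoch lowers $\mathcal G$ by at least $\iota^4/2$ with probability at least $1/2$.

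Group the epochs into rounds of $Q^2$, and let a round start at a value $G\le Q^4$. Except with probability $2^{-Q^2}+O(Q^2e^{-Q^3})$, the objective is at most $G+\iota^4/4$ throughout the round, and its final value is at most
$$
\max\big\{G-\iota^4/4,\ \ \mathcal G^*+1/(2Q)+\iota^4/4\big\}.
$$
This is again at most $Q^4$, because $\mathcal G^*\le\mathcal G(0)\le Q^2/2$.

Take a union bound over $e^Q$ rounds. With probability at least $1-e^{-Q}$, the objective stays below $\mathcal G^*+1/Q$ after the first $\lceil4Q^4\iota^{-4}\rceil$ rounds. These rounds take at most $Q^{C_0}/\eta$ steps. ∎

We next check Assumption 1 for random data and control the label noise. In the next lemma and the proof of Theorem 2, $C$ depends only on $d,\beta,\sigma,M$.

**Lemma 7 (Random Data).** *Let $\kappa=\beta^2/(6D)$. For large $n$, with probability at least $1-1/(2n)$, we have $\|y\|_n\le C$ and $q(w)\ge\kappa|w|^2$ for all $w$. On the same event, every $e$ of finite variation norm satisfies*
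$$
\|e\|_{L^2}^2\le2\|e\|_n^2+C\epsilon_n\|e\|_{\mathcal V}^2,\qquad
\langle\xi,e\rangle_n\le\tfrac14\|e\|_n^2+C\epsilon_n(1+\|e\|_{\mathcal V}).
$$

**Proof of Theorem 2.** Condition on data satisfying Lemma 7. For large $n$, Theorem 1 applies, and $Q^{C_0}/\eta\le m^5$.

A neuron with $|a|=|w|$ has $N(a,w)\le|a||w|$. Approximating $f^*$ by such neurons gives $\mathcal G^*\le\frac12\|\xi\|_n^2+\lambda M$. In the other direction, $\|f_\theta\|_{\mathcal V}\le|\theta|^2/2\le(3/\kappa)\sum_jN(\theta_j)$.

So if $\mathcal G(\theta)\le\mathcal G^*+1/Q$, then $e=f_\theta-f^*$ satisfies
$$
\tfrac12\|e\|_n^2+\tfrac{\kappa\lambda}3\|f_\theta\|_{\mathcal V}
\le\langle\xi,e\rangle_n+\lambda M+\tfrac1n
\le\tfrac14\|e\|_n^2+C\epsilon_n(1+\|f_\theta\|_{\mathcal V})+\lambda M .
$$
Choosing $c_1=6C/\kappa$ gives $\|e\|_n^2=O(\epsilon_n)$ and $\|f_\theta\|_{\mathcal V}=O(1)$. The first inequality of Lemma 7 completes the proof. ∎

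### 3.1 Stochastic Chain Rule

Lemmas 4 and 6 rest on one concentration statement. Its second part follows a single tiny neuron with small *relative* error.

**Theorem 3.** *Let $t_1\le t_2\le\tau$ be stopping times, and let the function $\Phi$ be determined at time $t_1$. Suppose that one of the following holds.*

***Part I.*** *On $\{|\theta|\le2B\}$, we have $|\nabla\Phi|\lesssim1$, and $\nabla\Phi$ is $\tilde O(\nu)$-Lipschitz.*

***Part II.*** *$\Phi$ depends only on $\theta_j$, and $\rho_t:=|\theta_j^t|\gtrsim s$ for $t_1\le t<t_2$. On the ball of radius $\rho_t/2$ around $\theta^t_j$, we have $|\nabla\Phi|\lesssim1/\rho_t$, and $\nabla\Phi$ is $\tilde O(\nu/\rho_t^2)$-Lipschitz.*

*Then, with overwhelming probability, for all $t\in[t_1,t_2]$,*
$$
\Phi(\theta^t)-\Phi(\theta^{t_1})=-\eta\sum_{k=t_1}^{t-1}\langle\nabla\Phi(\theta^k),\bar g(\theta^k)\rangle+\tilde O(1/K).
$$
*In Part II, this is asserted on the event that neuron $j$ is not hit in any seeding step of $[t_1,t_2)$.*

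## 4 Discussions

**The Tail of the Noise:** The loss in Liu et al. (2022) is a quartic polynomial. Up to an additive constant, its smoothed version depends on a symmetric perturbation only through the covariance. For networks, the tail matters. When every block is always perturbed at the same scale, the smoothed loss has traps at every width.

**Proposition 2.** *Let $\beta>0$, and let the $z_i$ span $\mathbb R^D$. Suppose every block of $W$ is uniform on the ball of radius $\nu$. There is a subspace of label vectors, of codimension at most $D+1$, with the following property. For every $y$ in it, every $\nu>0$ and every $m$, the function $\theta\mapsto\mathbb E\mathcal F(\theta+W)$ has a strict local minimizer with $f_\theta=0$.*

**Width and Running Time:** Both are polynomial for fixed $d$, but the exponents are large and our parameter values are not meant for practice. The factor $D$ in the exponent comes from one place, the probability that a seed points in a prescribed direction. We do not expect a bound polynomial in $d$ for arbitrary data, since finding the neuron best correlated with a residual is NP-hard (Bach, 2017). Whether a much smaller width suffices is open.

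**Other Models:** Theorem 1 covers the plain ReLU when $q$ is positive away from the origin, as it is for bias-free networks whose inputs surround the origin. With biases, a ReLU neuron can vanish on the whole sample. This is why Theorem 2 uses $\beta>0$. Our results do not cover deeper networks or mini-batch noise.

**Related Literature:** Label noise is known to favor flat interpolants (Blanc et al., 2020; Li et al., 2022). It gives sparse recovery in diagonal models (HaoChen et al., 2021; Pillaud-Vivien et al., 2022) and low rank recovery in noiseless matrix sensing (Stéphanovitch and Stromme, 2026). For ReLU networks with noisy labels, Qiao et al. (2024) bound the error of stable minima in one dimension. Liang et al. (2025) show that stable minima suffer the curse of dimensionality in general. These two works study the minima themselves, whereas our results concern the trajectory. The view of heavy-tailed noise as a means of escape is prominent in Şimşekli et al. (2019).

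## A Proof of Theorem 3

We use Lemmas 1–3, whose proofs do not depend on this theorem. Put $X_t=\Phi(\theta^{t+1})-\Phi(\theta^t)$. Let $\mathbb E'_t$ denote expectation given the past and given that step $t$ is regular.

**Regular steps.** In Part I, Lemma 2 and (2) give $|g|\lesssim\nu^2$ and $\mathbb E'_t|g|^2\lesssim\nu^2$. In Part II they give $|g_j|\lesssim\nu^2\rho_t$ and $\mathbb E'_t|g_j|^2\lesssim\nu^2\rho_t^2$. Since $\eta\nu^2\le K^{-3}$, the step stays in the region where the bounds on $\Phi$ hold. In both parts, Taylor's theorem yields
$$
|X_t|\lesssim\eta\nu^2,\qquad \mathbb E'_tX_t^2\lesssim\eta^2\nu^2,\qquad
\big|\mathbb E'_tX_t+\eta\langle\nabla\Phi,\bar g\rangle\big|\lesssim\eta^2\nu^3=\eta s .
$$
Over an epoch, the last error sums to $\tilde O(s)$.

The variables $(X_t-\mathbb E'_tX_t)\mathbf 1\{t\text{ regular},\ t_1\le t<t_2\}$ are martingale differences. They are bounded by some $b\lesssim K^{-3}$, and their conditional variances sum to at most some $v\lesssim K^{-3}$. By Freedman's (1975) inequality, the probability that some partial sum exceeds $x$ in absolute value is at most $2\exp(-x^2/(2v+2bx))$. So all partial sums are $\tilde O(1/K)$ with overwhelming probability.

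**Irregular steps.** By Lemma 3, the sum of $|X_t|$ over these steps is $\tilde O(K^{-2})$ in Part I and $\tilde O((s/K)/s)$ in Part II. Lemmas 1 and 2 give $|\bar g_j|\lesssim|\theta_j|+\gamma$, so $|\langle\nabla\Phi,\bar g\rangle|\lesssim1$ in both parts. There are $\tilde O(1/(\eta K))$ irregular steps, so their drift terms also sum to $\tilde O(1/K)$. ∎

## B Proof of Technical Lemmas

At each sample point, $|h(u)|\le|a||w|$, and $|\nabla h(u)|\le|u|$ for almost every $u$. Therefore
$$
\|f_\theta-f_{\theta'}\|_n\le\max\{|\theta|,|\theta'|\}\,|\theta-\theta'|,\qquad
|\nabla_j\mathcal F(\theta)|\le\|y-f_\theta\|_n|\theta_j| . \tag{4}
$$
Also, $q(w)\le|w|^2$, and $\nabla q$ is $2$-Lipschitz with $\nabla q(0)=0$. We write
$$
P(a,w)=\tfrac12\|h(a,w)\|_n^2=\tfrac12a^2q(w),\qquad \nabla P(a,w)=\big(a\,q(w),\ \tfrac12a^2\nabla q(w)\big).
$$

### B.1 Proof of Lemma 1

By (2), $|V_j|\le2\gamma$ and $|V|\le K^{-2}$. The first two claims of (a) now follow from (4).

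The total variation distance between the laws of $u+V_j$ and $u'+V_j$ is at most $D\nu|u-u'|$. Hence averaging a $\tilde O(1)$-Lipschitz function of one neuron over $V_j$ gives a function with $\tilde O(\nu)$-Lipschitz gradient. This proves the claim for $\bar\Psi_r$.

With $\bar h(u)=\mathbb Eh(u+V_1)$, independence gives
$$
\mathbb E\mathcal F(\theta+V)=\tfrac12\Big\|y-\sum_j\bar h(\theta_j)\Big\|_n^2+\sum_j\Big(\mathbb EP(\theta_j+V_j)-\tfrac12\|\bar h(\theta_j)\|_n^2\Big).
$$
For a sum of functions of separate neurons, the Lipschitz constant of the gradient is at most the largest individual constant. At each sample point, $\sum_j\bar h(\theta_j)$ and its gradient are $\tilde O(1)$. So $\nabla\bar{\mathcal G}$ is $\tilde O(\nu)$-Lipschitz, with no factor of $m$.

Part (b) follows from $|\nabla h(u)|\le|u|$ and Euler's identity, in the forms $\langle u,\nabla N(u)\rangle=2N(u)$ and
$$
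\langle u,\nabla h(u+V_1)\rangle=2h(u+V_1)-\langle V_1,\nabla h(u+V_1)\rangle .
$$
For (c), the vector to be bounded is $\mathbb E\langle r-y+f_{\theta+V},\nabla h(\theta_j+V_j)\rangle_n$, and (4) applies. ∎

### B.2 Proof of Lemma 2

Given a regular step, each block is hit with probability $p'=p/(1+(2m-1)p)$. Thus $p'\nu^2=\lambda+O(K^{-2})$.

With at most one hit, $\|y-f_{\theta+W}\|_n\lesssim\nu$. If neuron $j$ is not hit, (4) gives $|g_j|\lesssim\nu(|\theta_j|+\gamma)$.

If no neuron other than $j$ is hit, the remaining neurons have total output $\tilde O(1)$. Hence
$$
g_j=\nabla P(\theta_j+W_j)+\tilde O(\nu). \tag{5}
$$
Let $A$ be uniform on $[-1,1]$ and $U$ uniform on the unit ball. Since $\nu^2\gamma=\nu$, equation (5) becomes
$$
g_j=\tilde O(\nu)+\begin{cases}\nu^2\big(0,\ \tfrac12A^2\nabla q(w_j)\big)&\text{if }a_j\text{ is hit by }\nu A,\\[2pt]
\nu^2\big(a_j\,q(U),\ 0\big)&\text{if }w_j\text{ is hit by }\nu U.\end{cases}
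$$
This gives the first bound. It also gives the second, because $p'\nu^4\le\nu^2$.

For the mean, there are three contributions:

- The event of no hit contributes $(1-2mp')\nabla_j\mathbb E\mathcal F(\theta+V)$.
- Hits on other neurons contribute $\tilde O(mp'\nu)(|\theta_j|+\gamma)$, and $mp'\nu\le K^{-2}$.
- Hits on neuron $j$ contribute $p'\nu^2\nabla N(\theta_j)+\tilde O(\gamma)$, because $\mathbb EA^2=1/3$.

Adding them gives the third bound. Summing its square over $j$ and using (2) gives the last claim. ∎

### B.3 Proof of Lemma 3

A step has at least $k$ hits with probability at most $(2mp)^k\le\nu^{-k}$. Also, $S\le2Q^9\nu^4$. So with overwhelming probability no step has more than $Q^4$ hits.

The expected numbers of irregular and of seeding steps are at most
$$
S(2mp)^2\lesssim\frac{m^2}{s\nu}\qquad\text{and}\qquad Smp^2\lesssim\frac m{s\nu},
$$
respectively. Both right sides exceed $1$. By Chernoff's bound, the actual numbers obey bounds of the same form with overwhelming probability. The first claim follows, since $\eta m^2/(s\nu)=m^2/\nu^4\le1/K$.

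Before $\tau$ we have $|\theta+W|\lesssim\nu$. In a step that is not a seeding step, the perturbed residual is $\tilde O(\nu)$, so (4) gives $\eta|g|\lesssim s/\nu$. In a seeding step it is $\tilde O(\nu^2)$. Then $\eta|g|\lesssim s$, while $\eta|g_j|\lesssim s/\nu$ for every neuron that is not hit.

The total length is therefore $\tilde O(m^2/\nu^2+m/\nu)=\tilde O(K^{-2})$. The total for neuron $j$, without the excluded steps, is $\tilde O(m^2/\nu^2)=\tilde O(s/K)$. ∎

### B.4 Proof of Lemma 4

Apply Part I of Theorem 3 to $\Phi=\bar{\mathcal G}$. By Lemmas 1(a) and 2, for $t\le\tau$,
$$
\mathcal G(\theta^t)\le\mathcal G(\theta^0)-\eta\sum_{k<t}|\nabla\bar{\mathcal G}(\theta^k)|^2+\tilde O(1/K).
$$
By (3), $|\theta^\tau|<B$, so $\tau=S$. Next apply Part I to $\Phi=|\theta-\theta^0|^2$. By Cauchy–Schwarz,
$$
|\theta^t-\theta^0|^2\le4B\eta\sum_{k<S}|\bar g(\theta^k)|+\tilde O(1/K)\lesssim\sqrt J+1/K .\qquad∎
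$$

### B.5 Proof of Lemma 5

With $r=y-f_\theta$, define
$$
T(\theta)=\sum_j\Psi_r(\theta_j)=\langle y-f_\theta,f_\theta\rangle_n-\lambda\sum_jN(\theta_j).
$$
This function is $\tilde O(1)$-Lipschitz on $\{|\theta|\le B\}$. By Lemma 1(b,c) and (2),
$$
\langle\theta,\nabla\bar{\mathcal G}(\theta)\rangle=-2T(\theta)+\tilde O(K^{-2}).
$$
Since $J\le\iota^4$, some $k<S$ has $|\nabla\bar{\mathcal G}(\theta^k)|\le\iota$. Lemma 4 gives $|\theta^k-\theta^0|\lesssim\iota$. Hence $|T(\theta^0)|\lesssim\iota$.

We now use the usual duality gap for convex neural networks (see Bach, 2017). For a network $\theta'$ of any width, convexity of the square loss gives
$$
\mathcal G(\theta')\ge\mathcal F(\theta)-\langle r,f_{\theta'}-f_\theta\rangle_n+\lambda\sum_kN(\theta'_k)
=\mathcal G(\theta)+T(\theta)-\sum_k\Psi_r(\theta'_k).
$$
In the infimum defining $\mathcal G^*$, we may assume $|\theta'|\le B$ by (3). Therefore
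$$
\frac1{2Q}\le\mathcal G(\theta^0)-\mathcal G^*\le B^2\max\{\Delta(\theta^0),0\}+\tilde O(\iota).
$$
This forces $\Delta(\theta^0)\ge1/(4QB^2)$. ∎

### B.6 Proof of Lemma 6

Fix $r=y-f_{\theta^0}$ and a unit vector $u^*=(a^*,w^*)$ with $\Psi_r(u^*)\ge\delta$. Then $\|r\|_n|a^*||w^*|\ge\delta$, so $|a^*|,|w^*|\gtrsim1$.

**Step 1: some double hit points along $u^*$.** Let $v$ minimize the coercive function $q(v)+2\langle w^*,v\rangle$, so that $\nabla q(v)=-2w^*$. The Lipschitz bound on $\nabla q$ gives $|v|\ge|w^*|$. Euler's identity gives $|v|^2/Q\le q(v)=-\langle v,w^*\rangle$, so $|v|\le Q$.

Put $b=-q(v)/a^*$. Then $1\lesssim|b|\lesssim1$ and $-\nabla P(b,v)=b^2u^*$. Let $(A_0,U_0)$ be the positive multiple of $(b,v)$ with norm $1/2$. Since $\nabla P$ is homogeneous of degree three,
$$
-\nabla P(A_0,U_0)=c\,u^*\qquad\text{for some }c\gtrsim1 .
$$

**Step 2: such a hit occurs.** Call a step *good* if all of the following hold:

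- The hit blocks are exactly the two blocks of one neuron.
- This neuron is among the $\lceil m/2\rceil$ of smallest current norm.
- Its perturbation $\nu(A,U)$ has $|A-A_0|\le\iota/2$ and $|U-U_0|\le\iota/2$.

Given the past, a step is good with probability at least
$$
\tfrac14mp^2(\iota/2)^{D+1}=\eta\,\frac{\lambda^2m}{4s\nu}(\iota/2)^{D+1}\ge\eta\,\frac K{4Q^2}(\iota/2)^{D+1}\ge3\eta .
$$
So with probability at least $0.95$, one of the first $\lceil1/\eta\rceil$ steps is good. Let $t_1$ be the time just after the first good step. Let $j$ be its neuron, and write $u^t=\theta_j^t$.

The conditional probability that neuron $j$ is hit in a later seeding step of the epoch is at most
$$
S(p^2+2mp^3)\lesssim\frac1{s\nu}\le K^{-3}.
$$
From now on, assume that the good step occurs, that no such later hit occurs, and that the event of Lemma 4 holds.

Just before the good step, $|\theta_j|\le B\sqrt{2/m}\lesssim s/K$. By (5), the step has $\eta g_j=s\nabla P(A,U)+\tilde O(s/\nu)$. Hence
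$$
u^{t_1}=s\big(c\,u^*+\tilde O(\iota)\big). \tag{6}
$$

**Step 3: the seed grows.** Let $t_2$ be the first time after $t_1$ with $|u^t|<cs/4$, or $\tau$ if that is earlier. Define
$$
R(u)=\bar\Psi_r(u)/|u|^2,\qquad \Lambda(u)=\log|u| .
$$
By Lemma 1 and (2), both functions satisfy Part II of Theorem 3. Assume its conclusion for both. All the events assumed so far hold together with probability at least $3/4$. We show that they are incompatible with $J\le\iota^4$.

Suppose $J\le\iota^4$. Lemma 4 and (4) give $\|y-f_{\theta^t}-r\|_n\lesssim\iota$ throughout the epoch. For $t_1\le t<t_2$, write $u=u^t$, $\hat u=u/|u|$ and $\zeta=\nabla\bar\Psi_r(u)/|u|$. Since $\gamma\lesssim|u|/K$, Lemmas 1 and 2 give
$$
|\zeta|\lesssim1,\qquad \langle\hat u,\zeta\rangle=2R(u)+\tilde O(\iota),\qquad -\bar g_j/|u|=\zeta+\tilde O(\iota).
$$
We also have $|u|\nabla R=\zeta-2R\hat u$ and $|u|\nabla\Lambda=\hat u$. Consequently,
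$$
-\langle\nabla R,\bar g_j\rangle=|\zeta|^2-\langle\hat u,\zeta\rangle^2+\tilde O(\iota)\ge-\tilde O(\iota),\qquad
-\langle\nabla\Lambda,\bar g_j\rangle=2R+\tilde O(\iota).
$$

By (6), homogeneity and Lemma 1(b), we have $R(u^{t_1})\ge\delta-\tilde O(\iota)$ and $|u^{t_1}|\ge cs/2$. Theorem 3 now gives $R(u^t)\ge\delta/2$ on $[t_1,t_2]$. On the same interval, it then gives
$$
\log|u^t|\ge\log(cs/2)+\delta\eta(t-t_1)-\tilde O(\iota).
$$
Thus $|u^t|$ never falls below $cs/4$, and $t_2=S$.

Finally, $\delta\eta(S-t_1)\ge Q^2/40$, whereas $\log(1/s)\le\log m\le Q$ and $\log(4B/c)=O(\log Q)$. So $|u^S|>B$, which contradicts Lemma 4. ∎

### B.7 Proof of Lemma 7

We have $q(w)\ge\beta^2\frac1n\sum_i(w^\top z_i)^2$ and $\mathbb Ezz^\top\succeq I/(3D)$. Standard concentration gives the bounds on $q$ and $\|y\|_n$, with exponentially small failure probability.

We use the entropy bound of Siegel and Xu (2024). On a ball in $\mathbb R^d$, the $k$-th $L^2$ entropy number of the unit ball of the ReLU variation space is $O(k^{-1/2-3/(2d)})$. Since $\phi(t)=t_+-\beta(-t)_+$, the covering numbers of $\mathcal V_1$ satisfy
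$$
\log\mathcal N(\mathcal V_1,L^2,t)\le Ct^{-2d/(d+3)} .
$$

Partition $\Omega$ into congruent cubes of side $\ell\asymp n^{-3/(4d)}$, and let $\Pi$ average a function over each cube. Each cube contains of order $n^{1/4}$ sample points in expectation. With probability at least $1-n^{-2}$, none contains more than twice its expected number. For such a design, $\|\Pi e\|_n\le\sqrt2\|e\|_{L^2}$ for every $e$.

Let $\mathcal E=\{e\in\mathcal V_1:\|e\|_{L^2}\le\sqrt{\epsilon_n}\}$. Let $\zeta$ have independent Rademacher or standard Gaussian entries. Dudley's inequality gives
$$
\mathbb E_\zeta\sup_{\mathcal E}|\langle\zeta,\Pi e\rangle_n|\le\frac C{\sqrt n}\int_0^{\sqrt{\epsilon_n}}t^{-d/(d+3)}dt\le C\epsilon_n .
$$
For the remainder, $\|\phi_w-\Pi\phi_w\|_\infty\le C\ell$ when $|w|=1$. Linearity and a $1/n$-net of the sphere give
$$
\mathbb E_\zeta\sup_{\mathcal V_1}|\langle\zeta,e-\Pi e\rangle_n|\le C\ell\sqrt{\log n/n}+C/n\le C\epsilon_n ,
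$$
where we used $3/(4d)>3/(4d+6)$. Hence
$$
\mathbb E_\zeta\sup_{\mathcal E}|\langle\zeta,e\rangle_n|\le C\epsilon_n . \tag{7}
$$

Next we use Theorem 14.1 of Wainwright (2019). It concerns a star-shaped class bounded by $1$, whose Rademacher complexity restricted to $\|e\|_{L^2}\le t$ is at most $t^2$. With probability at least $1-C e^{-cnt^2}$, every member of such a class satisfies
$$
\big|\|e\|_n^2-\|e\|_{L^2}^2\big|\le\tfrac12\|e\|_{L^2}^2+\tfrac12t^2 .
$$
By (7) and scaling, the complexity of $\mathcal V_1$ at radius $t\ge\sqrt{\epsilon_n}$ is at most $Ct\sqrt{\epsilon_n}+n^{-2}$. So the theorem applies with $t$ a constant multiple of $\sqrt{\epsilon_n}$. Homogeneity gives the first inequality of the lemma.

On the same event, $\|e\|_n\le C\sqrt{\epsilon_n}$ on $\mathcal E$. Gaussian concentration and (7) then give $\sup_{\mathcal E}|\langle\xi,e\rangle_n|\le C\epsilon_n$, except with probability $e^{-cn\epsilon_n}$. By homogeneity and the first inequality,
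$$
\langle\xi,e\rangle_n\le C\sqrt{\epsilon_n}\|e\|_{L^2}+C\epsilon_n\|e\|_{\mathcal V}\le C\sqrt{\epsilon_n}\|e\|_n+C\epsilon_n\|e\|_{\mathcal V}.
$$
Young's inequality finishes the proof. ∎

## C Proof of Propositions 1 and 2

### C.1 Proof of Proposition 1

Let $k(x,x')=\mathbb E\phi_\omega(x)\phi_\omega(x')$, with $\omega$ uniform on the sphere, and let $\mathsf K$ be its Gram matrix. Its reproducing kernel Hilbert space $\mathcal H$ consists of the functions $\mathbb E[b(\omega)\phi_\omega]$. The norm is the smallest $L^2$ norm of such a coefficient $b$.

**Step 1: the Gram matrix.** We follow the Radon argument of Mao et al. (2024). For smooth compactly supported $g$, Fourier inversion in polar coordinates gives $g(x)=\int_{\mathbb S^{d-1}}F_v(v^\top x)\,dv$, where $\hat F_v(t)=c|t|^{d-1}\hat g(tv)$. By Plancherel,
$$
\int\|F_v\|_{H^2}^2\,dv\le C\|g\|_{H^{(d+3)/2}}^2 .
$$
Multiply each $F_v$ by a fixed smooth cutoff equal to $1$ on $[-\sqrt d,\sqrt d]$. A compactly supported $F$ satisfies $(1-\beta)F(t)=\int F''(b)\phi(t-b)\,db$. Changing variables from $(v,b)$ to $\omega$ gives $\|g\|_{\mathcal H}\le C\|g\|_{H^{(d+3)/2}}$.

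Let $\rho_i$ be the distance from $x_i$ to the nearest other sample point, capped at $1$. Let $\psi_i$ be the function of least norm with $\psi_i(x_l)=\mathbf 1\{l=i\}$. Comparison with a bump of radius $\rho_i$ gives
$$
(\mathsf K^{-1})_{ii}=\|\psi_i\|_{\mathcal H}^2\le C\rho_i^{-3}.
$$
With probability $1-O(1/n)$, all $\rho_i\ge n^{-3}$. Then $\mu:=\lambda_{\min}(\mathsf K/n)\ge cn^{-11}$.

**Step 2: the limit of GD.** Put $\alpha=Q/2$ and $r^t=y-f_{\theta^t}$. By Hoeffding's inequality and a net, with probability $1-o(1)$ the empirical kernel of the $\omega_j$ is uniformly within $1/Q$ of $k$. Also, $\|y\|_n\le C$ with probability $1-o(1)$.

While each layer is within distance $1$ of its initial value, we have, uniformly in $x$,
$$
f_{\theta^{t+1}}(x)-f_{\theta^t}(x)=\eta\alpha^2\langle r^t,k(\cdot,x)\rangle_n+O(\eta\alpha\|r^t\|_n).
$$
Since $\eta\alpha^2\le1$ and $\alpha\mu\to\infty$, it follows that $\|r^{t+1}\|_n\le(1-\eta\alpha^2\mu/2)\|r^t\|_n$. Hence $\eta\sum_t\|r^t\|_n\le C/(\alpha^2\mu)$. By (4), the total movement is $O(1/(\alpha\mu))=o(1)$, so the hypothesis persists.

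GD therefore converges to an interpolant with $|\theta^\infty|\le Q$. This interpolant is uniformly within $O(1/(\alpha\mu))$ of the span of the $k(\cdot,x_i)$. On that span, $\|\cdot\|_\infty\le\mu^{-1/2}\|\cdot\|_n$. So $f_{\theta^\infty}$ is uniformly within $O(\alpha^{-1}\mu^{-3/2})=o(1)$ of $\hat f=\sum_iy_i\psi_i$.

**Step 3: the variance.** Consider a ball of radius $\rho$ contained in $\Omega$. The function $\phi_\omega$ is affine on it, except for a set of $\omega$ of measure $O(\rho)$. By Cauchy–Schwarz, the value of any $\psi\in\mathcal H$ at the center is within $C\rho^{3/2}\|\psi\|_{\mathcal H}$ of its average over the ball.

By Markov's inequality, with probability at least $0.99$, half of the points are at distance at least $cn^{-1/d}$ from the other points and from the boundary. For such a point, take $\rho$ to be a small multiple of $n^{-1/d}$. Then $\psi_i$ has average at least $1/2$ on the ball, so $\|\psi_i\|_{L^2}^2\ge c/n$.

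Given the design, $Z=\hat f-f^*$ is thus Gaussian in $L^2$, with total variance $v\ge c\sigma^2$. For every $t>0$ we have $\mathbb Ee^{-t\|Z\|^2}\le(2tv)^{-1/2}$. Taking $t=1/(\epsilon v)$ gives $\mathbb P(\|Z\|^2\le\epsilon v)\le e\sqrt{\epsilon/2}$. The choice $\epsilon=10^{-4}$ completes the proof. ∎

### C.2 Proof of Proposition 2

Put $\bar\phi_w=\mathbb E\phi_{w+\nu U}$ and $v(w)=\mathbb E\|\phi_{w+\nu U}-\bar\phi_w\|_n^2>0$. By independence,
$$
\mathbb E\mathcal F(\theta+W)=\tfrac12\|y\|_n^2+\tfrac12\Big\|\sum_ja_j\bar\phi_{w_j}\Big\|_n^2
+\sum_j\Big[\tfrac12a_j^2v(w_j)+\tfrac{\nu^2}6\mathbb Eq(w_j+\nu U)-a_j\langle y,\bar\phi_{w_j}\rangle_n\Big].
$$
The function $w\mapsto\mathbb Eq(w+\nu U)$ is strongly convex. Let $w_0$ be its minimizer. Take $y$ orthogonal to $\bar\phi_{w_0}$ and to its $D$ partial derivatives. By homogeneity, this subspace does not depend on $\nu$.

For such $y$, we have $\langle y,\bar\phi_w\rangle_n=o(|w-w_0|)$. So each bracket has a strict local minimum at $(0,w_0)$. The term $\frac12\|\sum_ja_j\bar\phi_{w_j}\|_n^2$ is nonnegative and vanishes there. The point with all $\theta_j=(0,w_0)$ is therefore a strict local minimizer, and it has $f_\theta=0$. ∎
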